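# A Short Proof of a Constant Approximation for Maximum Throughput Multicommodity Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits all-or-nothing routing of $k$ splittable commodities with equal demands, each routable on its own, in a directed network with $n\ge 3$ nodes and no parallel edges. Liu, Richa, Rost and Schmid showed that, with high probability, randomized rounding attains one third of the maximum throughput with edge capacity violation ratio $1+\epsilon'\sqrt{2k\ln n}$. Here $\epsilon'\le 1$ bounds the share of an edge's capacity used by one rescaled LP flow. We give a short proof of this guarantee for every $\epsilon'$, by rounding the same linear program greedily. The proof rests on one averaging inequality and uses no probability. The guarantee then holds with certainty, and the factor 2 disappears. For completeness, we also prove the statement for the original rounding rule. That proof is the classical one, except that for $\epsilon'=1$ we need no exponential tail bound.**

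## I. Introduction

A network that cannot carry all of its requests must decide which ones to admit. A linear program can make this decision fractionally, and the difficulty is to make it integral without overloading any edge by much. The usual analysis treats the throughput and the edge loads as random variables, and controls each with a tail bound. We show that a direct argument suffices when the goal is a third of the optimum.

### A. The All-or-Nothing Flow Problem

An instance of the *All-or-Nothing (Splittable) Multicommodity Flow (ANF)* problem consists of a directed graph $G(V,E)$ with capacities $c_e>0$ and $k\ge1$ commodities $(s_i,t_i)$, where $s_i\ne t_i$. All demands are equal, and we scale them to 1. A commodity is *satisfied* if one unit of flow is sent from $s_i$ to $t_i$, along any number of paths. The *throughput* is the number of satisfied commodities.

Throughout, we make the assumptions of Liu et al. [7]: $n=|V|\ge3$, $|E|\le n^2$, and each commodity can be satisfied when it has the network to itself.

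A solution is an *$(\alpha,\beta)$-approximation* if its throughput is at least $\alpha$ times the best achievable within the capacities, and each edge $e$ carries at most $\beta c_e$. We call $\beta$ the *edge capacity violation ratio*.

### B. The Theorem of Liu et al.

Liu et al. solve a linear relaxation, admit each commodity independently with probability equal to its fractional value, and rescale the admitted flows to value 1. Let $\epsilon'\le1$ be such that no single rescaled flow uses more than an $\epsilon'$ share of any capacity. Their main result [7, Theorem II.7] is that $O(\log n)$ runs produce, with high probability, a $(1/3,\beta^*)$-approximation, where

$$\beta^*=1+\epsilon'\sqrt{2k\ln n}.$$

The dependence on $\epsilon'$ is part of the strength of this result, since it brings $\beta^*$ close to 1 when the flows are small enough relative to the capacities.

### C. Our Contributions

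Our main contribution is a short, self-contained proof that such an approximation can be found in polynomial time. Under the same assumptions, and for the same $\epsilon'$, Theorem II.2 gives a deterministic algorithm with

$$\alpha=\tfrac13,\qquad \beta=1+\epsilon'\min\{3\ln n,\;k/3\}\;\le\;1+\epsilon'\sqrt{k\ln n}\;\le\;\beta^*.$$

We keep the relaxation and the rescaled flows of [7]. The simplification comes from replacing the coin flips by a greedy choice.

We add two supplements, neither of which is needed for the main proof. First, sorting the fractional values already gives a $(1/2,\sqrt{\epsilon'k})$-approximation. This meets the ratio $\beta^*$ whenever $\epsilon'\ge1/(2\ln n)$. Second, because the theorem of [7] is worded for independent rounding, we prove it for that rule too. For that rule we claim a simplification only when $\epsilon'=1$.

### D. Technical Novelty

The simplest earlier proofs that we know are those of Liu et al. [7] and Chaturvedi et al. [3, Section 2.2]. Both have five steps:

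1. a lower tail bound for the throughput;
2. an upper tail bound for each edge;
3. a union bound over the edges;
4. a check that the two failure probabilities sum to less than 1;
5. amplification by repetition.

Our main proof has none of these steps. The throughput bound is the stopping condition of a loop. The loads are bounded by the fact that a minimum is at most an average, together with the inequalities $1+z\le\exp(z)$ and $3^a\le1+2a$ for $a\in[0,1]$. The whole analysis is about as long as the proof of one of the two tail bounds that the earlier arguments import.

The greedy step is not ours. It is the multiplicative weight step of Young's oblivious rounding [10, Sections 5 and 8]. Young's algorithm may choose the same item many times, whereas a commodity counts only once. What we add is the observation that forbidding repetitions is harmless here: until a third of the LP value has been collected, two thirds of the fractional solution lies on commodities that are still available.

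### E. Organization

Section II contains the algorithm and the complete proof of the main theorem. Section III treats sorting and independent rounding. Section IV discusses related work, and Section V concludes.

## II. Algorithm and Analysis

We start from the relaxation of [7]. The variable $f_i$ is the delivered fraction of commodity $i$, and $f_{i,e}$ is its flow on edge $e$. We write $\delta^+(v)$ and $\delta^-(v)$ for the edges leaving and entering $v$, and we measure the value of a flow by its net outflow at the source.

**LP 1** Relaxation of ANF

$$\text{Maximize }\sum_{i=1}^k f_i\text{ subject to}$$

$$\begin{aligned}
&\textstyle\sum_{e\in\delta^+(s_i)}f_{i,e}-\sum_{e\in\delta^-(s_i)}f_{i,e}=f_i &&\forall i &&(1)\\
&\textstyle\sum_{e\in\delta^+(v)}f_{i,e}=\sum_{e\in\delta^-(v)}f_{i,e} &&\forall i,\ v\notin\{s_i,t_i\} &&(2)\\
&\textstyle\sum_i f_{i,e}\le c_e &&\forall e &&(3)\\
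&0\le f_{i,e}\le f_i\,c_e &&\forall i,e &&(4)\\
&0\le f_i\le1 &&\forall i &&(5)
\end{aligned}$$

Fix an optimal solution $\tilde f$, and write $x_i=\tilde f_i$ and $L=\sum_i x_i$. Let $OPT$ be the maximum throughput. Every all-or-nothing routing within the capacities is feasible for LP 1, so

$$1\le OPT\le L\le k.$$

Let $I=\{i:x_i>0\}$. For $i\in I$, the rescaled flow $g_{i,e}=\tilde f_{i,e}/x_i$ satisfies commodity $i$. Let $\epsilon'=\max_{i\in I,\,e\in E}g_{i,e}/c_e$, which lies in $(0,1]$ by Constraints (1) and (4). This is the smallest admissible value of $\epsilon'$, and a larger value only weakens our approximation guarantees.

We measure the load of edge $e$ in units of $\epsilon'c_e$. With $a_{i,e}=g_{i,e}/(\epsilon'c_e)$ and $B=1/\epsilon'\ge1$, the definition of $\epsilon'$ and Constraints (3) give

$$0\le a_{i,e}\le1,\qquad \sum_{i\in I}x_i\,a_{i,e}\le B. \tag{6}$$

For $S\subseteq I$, let $\ell_e(S)=\sum_{i\in S}a_{i,e}$. Routing the flows $g_i$ for $i\in S$ has throughput $|S|$ and violation ratio $\epsilon'\max_e\ell_e(S)$.

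**Algorithm 2** Greedy Rounding

1. Solve LP 1. Set $S=\emptyset$, and $w_e=1$ for every edge $e$.
2. While $|S|<L/3$:
   - add to $S$ a commodity $i\in I\setminus S$ of least *price* $\sum_e w_e\,a_{i,e}$;
   - multiply each weight $w_e$ by $1+2a_{i,e}$.
3. Route the flows $g_i$ for $i\in S$.

**Claim II.1.** *In each iteration, $I\setminus S$ is nonempty, and the total weight $W=\sum_e w_e$ grows by a factor of at most $1+3B/L$.*

*Proof.* Since $x_i\le1$ and $|S|<L/3$, we have $\sum_{i\in I\setminus S}x_i>2L/3$. In particular, $I\setminus S$ is nonempty. By (6), the least price $p$ satisfies

$$\frac{2L}{3}\,p\;\le\;\sum_{i\in I\setminus S}x_i\sum_e w_e\,a_{i,e}\;\le\;BW.$$

The update increases $W$ by exactly $2p$, which is at most $(3B/L)\,W$. □

The main theorem follows by comparing the weight of one edge with the total weight.

**Theorem II.2.** *Under the assumptions of Section I-A, Algorithm 2 finds a $(1/3,\beta)$-approximation in deterministic polynomial time, where*

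$$\beta=1+\epsilon'\min\{3\ln n,\;k/3\}\le1+\epsilon'\sqrt{k\ln n}\le\beta^*.$$

*Proof.* The loop ends with $|S|\ge L/3\ge OPT/3$.

Consider the set $S'$ and the weights just before the last iteration, so that $|S'|<L/3$. By convexity, $3^a\le1+2a$ for $a\in[0,1]$. Together with Claim II.1, this gives, for every edge $e$,

$$3^{\ell_e(S')}\le w_e\le W\le|E|\Big(1+\frac{3B}{L}\Big)^{L/3}\le n^2\exp(B)\le n^2\,3^B.$$

The last commodity adds at most 1 to the load. Since $n\ge3$,

$$\ell_e(S)\le B+2\log_3n+1\le B+3\ln n.$$

We also have $\ell_e(S)\le|S|\le1+k/3\le B+k/3$. Multiplying these two bounds by $\epsilon'=1/B$ gives the ratio $\beta$. The smaller of $3\ln n$ and $k/3$ is at most their geometric mean $\sqrt{k\ln n}$.

Finally, LP 1 has polynomial size, there are at most $k$ iterations, and each weight is a product of at most $k$ rationals of polynomial length. Hence the running time is polynomial. □

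## III. Other Rounding Rules

We now turn to the two supplements, with the same assumptions and notation. Both use an inequality that bounds all edges at once.

**Claim III.1.** *For every $S\subseteq I$ and every edge $e$, we have $\ell_e(S)^2\le B\sum_{i\in S}1/x_i$.*

*Proof.* The Cauchy–Schwarz inequality gives

$$\ell_e(S)^2\le\Big(\sum_{i\in S}x_i\,a_{i,e}^2\Big)\Big(\sum_{i\in S}\frac1{x_i}\Big).$$

Since $a_{i,e}^2\le a_{i,e}$, the first factor is at most $B$ by (6). □

### A. Sorting

**Corollary III.2.** *Routing the $r=\lfloor(L+1)/2\rfloor$ commodities with the largest values $x_i$ gives a $(1/2,\sqrt{\epsilon'k})$-approximation.*

*Proof.* Since $OPT$ is an integer and $1\le OPT\le L\le k$, we have $1\le r\le k$ and $r\ge OPT/2$. Number the commodities so that $x_1\ge\dots\ge x_k$. Then

$$2r-1\le L\le(r-1)+kx_r,$$

so $x_r\ge r/k$ and $\sum_{i\le r}1/x_i\le k$. By Claim III.1, the violation ratio is at most $\epsilon'\sqrt{Bk}=\sqrt{\epsilon'k}$. □

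Thus a constant approximation with violation ratio $\sqrt k$ needs only a sort of the LP solution. Moreover, $\sqrt{\epsilon'k}\le\beta^*$ whenever $\epsilon'\ge1/(2\ln n)$. For smaller $\epsilon'$ this inequality can fail, which is why Section II uses weights.

### B. Independent Rounding

A *run* of the rule in [7] puts each $i\in I$ into $S$ independently with probability $x_i$. The edge estimate below is Hoeffding's classical computation [6], applied as in [7].

**Theorem III.3.** *Perform runs until $|S|>L/3$, stopping after at most $\lceil3\ln n\rceil$ runs. With probability at least $1-3/n^2$, the result is a $(1/3,\beta^*)$-approximation.*

*Proof.* We first show that a run has $|S|\le L/3$ with probability at most $3/7$. If $L<3$, this event means that $S=\emptyset$, which has probability

$$\prod_i(1-x_i)\le\exp(-L)\le\exp(-1)<3/7.$$

If $L\ge3$, we use Cantelli's inequality: a random variable $X$ with variance $\sigma^2$ satisfies $\Pr[X\le\mathbb E X-t]\le\sigma^2/(\sigma^2+t^2)$ for $t>0$. The variable $|S|$ has mean $L$ and variance at most $L$. Taking $t=2L/3$ gives the bound $9/(9+4L)\le3/7$.

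Next we bound the loads. For $x\in[0,1]$, the function $\varphi(u)=\ln(1-x+x\exp(u))$ has $\varphi(0)=0$, $\varphi'(0)=x$ and $\varphi''=\varphi'(1-\varphi')\le1/4$. Hence $\varphi(u)\le xu+u^2/8$. By independence and (6), for every $\lambda>0$,

$$\mathbb E\big[\exp(\lambda\,\ell_e(S))\big]\le\exp(\lambda B+\lambda^2k/8).$$

With $\tau=\sqrt{2k\ln n}$ and $\lambda=4\tau/k$, Markov's inequality yields

$$\Pr[\ell_e(S)>B+\tau]\le\exp(-2\tau^2/k)=n^{-4}.$$

Summing over the edges, a run exceeds the ratio $\epsilon'(B+\tau)=\beta^*$ with probability at most $n^{-2}$.

All runs miss the throughput target with probability at most $(3/7)^{3\ln n}\le n^{-2}$. Run $j$ is performed with probability at most $(3/7)^{j-1}$, so some performed run exceeds $\beta^*$ with probability at most $(7/4)\,n^{-2}$. These two probabilities sum to less than $3/n^2$. □

When $\epsilon'=1$, the theorem of [7] follows without the exponential moment and without the sum over edges. The single variable $Z=\sum_{i\in S}1/x_i$ has mean $|I|\le k$, and Claim III.1 bounds the violation ratio by $\sqrt Z$. By Markov's inequality, a run exceeds $\beta^*$ with probability at most $1/(2\ln n)$. A run is therefore a $(1/3,\beta^*)$-approximation with probability at least

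$$1-\frac37-\frac1{2\ln3}>\frac19.$$

Hence, for any $c>0$, one of $\lceil c\ln n\rceil$ independent runs succeeds with probability at least $1-n^{-c/9}$.

## IV. Related Work

The ANF problem was introduced by Chekuri, Khanna and Shepherd [4], who obtained a polylogarithmic approximation for unit demands in undirected graphs. The relaxation we use, including Constraints (4), is due to Liu et al. [7], as are the rescaling of the flows and the parameter $\epsilon'$.

Chaturvedi et al. [3] extended that work to arbitrary demands and weights. They obtain throughput arbitrarily close to the optimum with violation ratio $O(\min\{k,\log n/\log\log n\})$. Their analysis applies two Chernoff bounds to the randomized rounding of Raghavan and Thompson [9]. They also give a deterministic algorithm, by adding Raghavan's method of pessimistic estimators [8] to the probabilistic analysis. Their results are more general than ours, and we do not reprove them.

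The work closest to ours in technique is that of Young [10], from which the prices and the multiplicative update of Algorithm 2 are taken. Exponential edge weights are also central to the online routing algorithms of Awerbuch, Azar and Plotkin [2] and of Aspnes et al. [1].

In that line of work, Even and Medina [5] gave a deterministic online all-or-nothing algorithm with constant competitive ratio and violation ratio $O(\log n)$, for polynomially bounded capacities and benefits. Their proof combines a primal-dual analysis with a minimum-cost flow oracle that controls the granularity of the flows, and their bound is not stated in terms of $\epsilon'$. In view of [3] and [5], we claim neither determinism nor a logarithmic violation ratio as new.

## V. Conclusion

We derived the approximation guarantee of Liu et al., with its constants and its dependence on $\epsilon'$, from a greedy rounding and one averaging inequality. When $\epsilon'\ge1/(2\ln n)$, sorting the LP solution is enough. Both arguments use the fact that all commodities count equally toward the throughput. A natural next question is whether the weighted, near-optimal guarantee of [3] has an equally short proof.

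## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, no. 3, pp. 486–504, 1997.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *Proc. IEEE FOCS*, 1993, pp. 32–40.

[3] A. Chaturvedi, C. Chekuri, M. Liu, A. W. Richa, M. Rost, S. Schmid, and J. Weber, "Improved throughput for all-or-nothing multicommodity flows with arbitrary demands," arXiv:2005.04533.

[4] C. Chekuri, S. Khanna, and F. B. Shepherd, "The all-or-nothing multicommodity flow problem," *SIAM J. Comput.*, vol. 42, no. 4, pp. 1467–1493, 2013.

[5] G. Even and M. Medina, "Online multi-commodity flow with high demands," arXiv:1201.5030, 2012.

[6] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

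[7] M. Liu, A. W. Richa, M. Rost, and S. Schmid, "A constant approximation for maximum throughput multicommodity routing and its application to delay-tolerant network scheduling," in *Proc. IEEE INFOCOM*, 2019.

[8] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, no. 2, pp. 130–143, 1988.

[9] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, pp. 365–374, 1987.

[10] N. E. Young, "Randomized rounding without solving the linear program," in *Proc. ACM-SIAM SODA*, 1995; arXiv:cs/0205036.
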